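# Random Multi-Agent Path Finding For Large Agents Is Tractable On Fine, Wide Grid Maps, But Can Jam Below Close Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent path finding for large agents (LA-MAPF), equal disks or balls move one at a time along the edges of an embedded graph and must never overlap. Agafonov and Yakovlev showed that deciding solvability is NP-hard, and the problem is now known to be PSPACE-complete. Solvers, however, are usually evaluated on grid maps with random starts and goals, about which these results say nothing.

We prove that in every fixed dimension $d\ge2$, at every density up to $1-\varepsilon$ times the optimal sphere-packing density, a polynomial-time algorithm solves a uniformly random instance with high probability. Two conditions are required: the radius is at least $\mathrm{poly}(1/\varepsilon)$ grid steps, and the axis-parallel corridors of the map are at least $\mathrm{poly}(1/\varepsilon)\cdot\log(\text{map size})$ diameters wide. On empty grids, at fixed radius and density, the plan has $1+o(1)$ times the minimum number of moves.

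Neither condition can be dropped. There are planar maps with corridors of smaller logarithmic width on which almost every instance is unsolvable. Moreover, for infinitely many radii and suitable side lengths, almost every instance on the obstacle-free two-dimensional torus is unsolvable throughout an interval of densities below the close packing of the grid.

## 1 Introduction

Multi-agent path finding (MAPF) [1] asks how to bring a team of agents from their start vertices to their goal vertices without collisions. For point agents on an undirected graph, solvability can be decided in polynomial time [2]. In MAPF for large agents (LA-MAPF) [3] the graph is embedded in space and every agent has a body, so agents at different vertices can obstruct each other. Agafonov and Yakovlev [4] proved that this makes the problem NP-hard. They asked whether realistic layouts, such as grids, still admit efficient algorithms.

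Consider disks of diameter $\sqrt2$ on the grid $\{0,\dots,n\}^2$, with one agent at each diagonal vertex $(i,i)$. Every available step brings an agent too close to a neighbor, so nobody can ever move, although the agents cover a vanishing fraction of the grid. Thus no constant bound on the density guarantees solvability. It is less clear whether such obstructions matter when starts and goals are drawn at random, as they are in benchmarks. At constant density a random configuration contains many agents in near contact with each other and with the walls.

We prove three results on uniformly random instances.

1. **Tractability (Theorem 8).** Let the density be at most $1-\varepsilon$ times the sphere-packing limit, which is about $90.7\%$ in the plane. Suppose the radius is at least $\mathrm{poly}(1/\varepsilon)$ grid steps and the map is a union of rectangular cells at least $\mathrm{poly}(1/\varepsilon)\log|V|$ diameters wide. Then a polynomial-time algorithm finds a plan with high probability. For fixed $\varepsilon$ and radius, each agent's detour can be kept to $O(\log|V|)$ moves.
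2. **Jamming in narrow corridors (Theorem 11).** The logarithm is necessary. For the same radii and any fixed positive density in that range, some planar maps of width $c\log|V|$ make almost every instance unsolvable.
3. **Jamming without obstacles (Theorem 14).** The radius must grow as $\varepsilon$ decreases. For infinitely many radii, on two-dimensional tori of suitable side, almost every instance is unsolvable even though a small constant fraction of the grid's capacity is unused.

For the large radii in the third result, random LA-MAPF therefore has both a solvable phase and a jammed phase.

## 2 Related Works

Three lines of research are relevant.

**Complexity Of LA-MAPF.** Zhang et al. [5] strengthened the result of [4] to PSPACE-completeness, even on plane graphs. The continuous problem for unit disks in a polygon with holes is PSPACE-hard as well [6]. The polynomial algorithm of [7] is incomplete. For point agents, random grid instances are known to admit short plans [8]. We know of no corresponding published result for large agents.

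**Planning Under Separation Assumptions.** Efficient algorithms for disks in bounded continuous workspaces assume free room around every start and goal [9, 10], as Table 1 shows. Random configurations do not provide this room, and the continuous motions used there are not available on a fixed grid. Expanding a configuration before routing it is a familiar idea in the unbounded plane [11]. Here the room for the expansion must be collected from the gaps between the agents.

*Table 1: Results for $k$ labeled agents of radius $r$.*

| Publication | Setting | Assumption | Result |
|---|---|---|---|
| Agafonov, Yakovlev [4] | Embedded graph | None | NP-hard |
| Zhang et al. [5] | Plane graph | None | PSPACE-complete |
| Chinta et al. [9] | Continuous rectangle | Centers over $8r/3$ apart (density up to 51%) | Constant-factor makespan |
| Farhana et al. [10] | Continuous polygon | Centers at least $2r$ from obstacles | $O(k)$-approximate length |
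| This paper | Fine, wide grid map | Random, $1-\varepsilon$ of the packing limit | Logarithmic detours |

**Jamming.** Sparse disk packings in which no single disk can move are classical [12]. Toninelli et al. [13] obtained jamming transitions from oriented percolation in kinetically constrained lattice models. Mazel et al. [14] determined the dense phases of hard disks on $\mathbb Z^2$ using Pirogov–Sinai theory. Section 7.2 combines the last two ideas.

## 3 Problem Statement

Fix a dimension $d\ge2$. In Sections 4–6, constants and $O(\cdot)$ depend only on $d$. The agents are $k$ balls of diameter $D=2r\ge1$, with $D^2$ rational. We write $|\cdot|$ for the Euclidean norm. A set of points is *valid* if its points are pairwise at least $D$ apart.

Let $L$ be a positive integer. On each axis choose integer *breakpoints* whose consecutive differences lie in $[L,2L]$. They cut the axis into closed *intervals*, and a product of $d$ intervals is a *cell*. An *$L$-map* is a connected union $\Omega$ of $N$ cells. It is the region available to the agents' centers, and its *width* is $w=L/D$. Any connected map made of square tiles of integer side at least $L$ becomes an $L$-map after subdivision.

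The graph of the map has vertex set $V=\Omega\cap\mathbb Z^d$. Its edges are the unit segments between vertices that lie in a cell, and $\operatorname{dist}$ denotes distance in this graph. We also admit as a map the torus $(\mathbb Z/n\mathbb Z)^d$ with $n\ge10L$ and the flat metric. For the torus, geometric arguments are read in the periodic lift.

As in [4], a configuration assigns a vertex to each agent, and a transition moves exactly one agent along an edge. The point of a grid edge closest to a given lattice point is an endpoint of that edge. Hence a plan has neither vertex nor edge conflicts exactly when all its configurations are valid. Plans are reversible.

Let $\omega$ be the volume of a ball of diameter 1. The *density* of an instance is
$$\varphi=k\,\omega D^d/\operatorname{vol}\Omega .$$
Let $\varphi_d$ be the optimal sphere-packing density, so $\varphi_2=\pi/\sqrt{12}$, and put $\rho=\varphi_d/\omega\ge1$. Averaging over translates of a densest packing shows that a cube of side $y$ contains at least $\rho(y/D')^d$ points that are pairwise at least $D'$ apart.

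In a *random instance*, the start $(s_1,\dots,s_k)$ and the goal $(s'_1,\dots,s'_k)$ are independent and uniform among the valid configurations.

## 4 A Planner For Loose Configurations

The *slack* between agents at $x$ and $y$ is
$$s(x,y)=\lfloor(|x-y|-D)/d\rfloor .$$
The *slack distance* is the shortest-path distance in the complete graph on the agents with these weights. A configuration is *$g$-loose* if any two agents at Euclidean distance at least $L/2$ have slack distance at least $g$. This allows agents to touch each other and the walls. It only excludes long chains with little total slack.

Throughout this section the start and goal are $g$-loose for a positive integer $g$, and
$$t:=L/g\ge8,\qquad w\ge C_0t^{d+2},\tag{1}$$
where $C_0$ is a large constant. Each agent is assigned a *home* cell containing it. Its intervals are those of its home.

**Algorithm 1.** *Input:* an $L$-map with its cells, a start and a goal.

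1. Compute slack distances and find the largest integer $g\le L/8$ for which both configurations are $g$-loose. Give up if $g=0$ or (1) fails.
2. Compress and spread the start, obtaining $S$.
3. Compress and spread the goal, obtaining $S'$.
4. Transform $S$ into $S'$ by exchanges.
5. Return the moves of lines 2 and 4, followed by those of line 3 in reverse.

Compression and spreading both use *shifts*. A shift has an axis direction $e$ and an integer amount $u(x)\ge0$ for each agent. In round $i=1,2,\dots$, every agent with $u(x)\ge i$ takes one step in direction $e$. Among agents with the same interval on that axis, those farther in direction $e$ go first.

If two such agents both move in a round, their separation along the axis rises by one and then returns to its value. Their separation therefore never falls more than $|u(x)-u(y)|$ below its initial value. It never falls below that value at all if the leading agent has an amount at least as large as the other's.

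### 4.1 Compression

An agent $x$ whose $j$-th interval is $[a,b]$ is a *$j$-anchor* if $x_j<a+g+D$. Let $u_j(x)$ be the minimum of $g$ and the slack distances from $x$ to the $j$-anchors with the same $j$-th interval. These amounts are computed in the initial configuration. For $j=1,\dots,d$, shift in direction $-e_j$ by $u_j$.

**Lemma 1.** *Compression is conflict-free and keeps every agent in its home. Afterwards $a\le x_j\le b-g$ for every agent $x$ with $j$-th interval $[a,b]$.*

*Proof.* A $j$-anchor does not move along axis $j$, and every other agent keeps $x_j\ge a+D$. An agent that starts with $x_j>b-g$ is more than $L-2g-D\ge L/2$ away from all anchors of its interval. Looseness gives $u_j(x)=g$ for it, which proves the bounds.

Now consider two agents $x,y$ and an axis $j$.

- If they have the same $j$-th interval, then $|u_j(x)-u_j(y)|\le s(x,y)$. Their separation on this axis falls by at most $s(x,y)$.
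- If $y$ has the higher interval and is a $j$-anchor, this separation does not fall.
- If $y$ has the higher interval $[a,b]$ and is not a $j$-anchor, then $x_j\le a$ and $y_j\ge a+D$ throughout. They never conflict.

If the third case occurs on no axis, their distance stays at least $|x-y|-\sqrt d\,s(x,y)\ge D$. ∎

### 4.2 Spreading

Put $\bar D=\lceil D\rceil$, $B=\lceil8\bar Dt\rceil\le17Dt$ and $p=B+2\bar D$. In an interval $[a,b]$ let $m=\lfloor(b-a)/p\rfloor$. Its *road coordinates* are $a,a+p,\dots,a+mp$ and $b$. Its *bay ranges* are
$$J_i=[a+ip+\bar D,\ a+ip+\bar D+B-1],\qquad 0\le i<m .$$
A *bay* is a product of bay ranges inside a cell. By volume, a bay holds at most $\kappa=\lfloor(18t)^d/\omega\rfloor$ agents.

For $j=1,\dots,d$, shift in direction $e_j$ by $\bar D+2\bar D\lfloor(x_j-a)/B\rfloor$.

**Lemma 2.** *After compression, spreading is conflict-free and brings every agent into a bay of its home. The last $\kappa+2$ bay ranges of every interval remain unused.*

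*Proof.* A coordinate with $\lfloor(x_j-a)/B\rfloor=i$ is carried into $J_i$. We have
$$\frac{b-a}{B}-\frac{b-a}{p}\le\frac{4\bar DL}{B^2}\le\frac g{2B},\qquad \frac g{2B}\ge\frac w{34t^2}\ge\kappa+4,$$
where the last step uses (1). By Lemma 1, $i\le(b-a-g)/B<m-\kappa-3$.

Within an interval the amount is nondecreasing in $x_j$, so no separation falls below its initial value. Agents with different $j$-th intervals stay at least $\bar D$ apart on axis $j$, because the lower one stays at least $\bar D$ below the end of its interval. ∎

In every cell, reserve $\kappa+2$ of these unused bays for *parking*. They are empty in both $S$ and $S'$.

### 4.3 Exchange

**Lemma 3.** *Suppose all agents are in bays. Let $x$ be an agent with the largest first coordinate in its bay. Let $y$ be a vertex of another bay that is at least $D$ from the agents there and whose first coordinate is at least theirs. Then $x$ can travel to $y$ in $\operatorname{dist}(x,y)+O(L)$ moves while all other agents wait.*

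*Proof.* Move $x$ in direction $e_1$ to the next road coordinate. It recedes from the agents of its own bay and stays at least $D$ from all other bays.

Any vertex with at least one road coordinate is at least $D$ from every bay. The agent can therefore reach the lowest corner of its cell by lowering coordinates $2,\dots,d$ and then coordinate 1. This takes $O(L)$ moves. The reverse procedure leads from a corner to $y$.

It remains to join two corners by a shortest path along cell edges, all of whose vertices have a road coordinate. Take any shortest path and a uniform $\theta\in(0,1)$. Round each coordinate $\xi\in[a,b]$ down to $a$ if $\xi-a<\theta(b-a)$, and up to $b$ otherwise. Corners are fixed. A unit step becomes a cell edge of length $b-a$ with probability $1/(b-a)$, and a point otherwise. The expected length is unchanged, so some $\theta$ gives the required path. ∎

**Lemma 4.** *Under (1), Algorithm 1 runs in polynomial time and returns a conflict-free plan in which agent $i$ makes at most $\operatorname{dist}(s_i,s'_i)+O(t^dL)$ moves.*

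*Proof.* To *open* a bay, send its agents to separate parking bays of its cell, in decreasing order of first coordinate. To *close* it, bring parked agents into any prescribed valid arrangement, in increasing order of first coordinate. Lemma 3 permits both operations.

Let $\kappa'\le\kappa$ be the largest number of agents in a bay of $S$ or $S'$. All bays are congruent, so that bay provides an arrangement for any set of at most $\kappa'$ agents. Give each non-parking bay $\kappa'$ abstract slots. Assign the agents distinct start slots according to $S$ and distinct goal slots according to $S'$. The arcs from start slots to goal slots form disjoint paths and cycles.

An agent whose goal slot is free is served in three steps. Open its bay and close it without the agent. Move the agent to a parking bay of its goal cell. Open the goal bay and close it with the agent.

Serve each path from its end. For a cycle, first leave one of its agents parked, then serve the others, and then deliver the parked agent. At most $\kappa+2$ parking bays of a cell are used at once. Finally, open every non-parking bay and close it as in $S'$.

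Each bay is opened at most $2\kappa+1$ times, and each agent visits at most two non-parking bays. An agent thus makes one trip between its start and goal cells and $O(\kappa)$ trips within cells. Compression and spreading add $O(L)$ moves. All steps are computable in polynomial time. ∎

## 5 Random Configurations Are Loose

Let $0<\varepsilon\le1/2$ and $\varphi\le(1-\varepsilon)\varphi_d$. For a sufficiently large constant $C_1$, put
$$M=\varepsilon^{-C_1},\qquad\delta=M^{-(3d+3)(2d+1)},$$
and assume
$$D\ge d/\delta,\qquad w\ge M^2.\tag{2}$$
Looseness does not depend on labels, so in this section configurations are valid subsets of $V$.

### 5.1 The Cost Of Deleting An Agent

Let $Z_j$ be the number of valid sets of size $j$.

**Lemma 5.** *There is $\lambda\ge1$ with $\ln\lambda=O(\varepsilon^{-d-1})$ such that $Z_j\le\frac12\lambda D^{-d}Z_{j+1}$ for all $0\le j<k$.*

*Proof.* Put $R=\lceil32dD/\varepsilon\rceil$, $Q=\rho(R/D)^d$ and $\eta=\varepsilon/(8d^2)$. Pack the cells with $m$ disjoint half-open lattice cubes of side $R$, called blocks. By (2), they can cover a fraction at least $1-dR/L\ge1-\varepsilon/4$ of $\Omega$. Then $k\le(1-3\varepsilon/4)mQ$. Consequently, in every valid set of size $j<k$, at least $\varepsilon m/4$ blocks are *light*, meaning that they contain at most $(1-\varepsilon/2)Q$ agents.

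The concentric cube of side $R-4D$ in a block contains at least
$$Q(1-4D/R)^d(1+d\eta)^{-d}\ge(1-\varepsilon/4)Q\ge(1-\varepsilon/2)Q+1$$
points that are pairwise at least $(1+d\eta)D$ apart. Center a cube of side $\eta D$ at each of them. These small cubes are at least $D$ from one another and from the outside of the block. Each contains at least $(\eta D/2)^d$ vertices.

Fix the agents outside a block, and let $i\le(1-\varepsilon/2)Q$. There are at most $R^{di}$ ways to place $i$ agents in the block, and at least $(\eta D/2)^{d(i+1)}$ ways to place $i+1$. Summing over outside configurations and over blocks gives
$$\frac{\varepsilon m}4Z_j\le m\Big(\frac{2R}{\eta D}\Big)^{dQ}\Big(\frac2{\eta D}\Big)^dZ_{j+1}.$$
Since $Q=O(\varepsilon^{-d})$, the claim follows. ∎

In particular, $Z_k>0$. Put $z=\lambda D^{-d}$, and let $\mu$ be the probability measure on valid sets of size *at most* $k$ with $\mu(X)$ proportional to $z^{|X|}$. Lemma 5 gives $\mu(|X|=k)\ge1/2$. The probability of an event for a uniform $k$-set is therefore at most twice its $\mu$-probability. We choose $C_1$ so that $\ln\lambda\le M^{1/4}$.

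### 5.2 Tight Pairs

A pair of agents is *$\theta$-tight* if its distance is less than $(1+\theta)D$, and an agent is $\theta$-tight if it belongs to such a pair. Put $H=\lceil MD\rceil$. The *window* of $c\in\mathbb Z^d$ is the set $W$ of lattice points with $|x-c|_\infty\le(4d+5)H$. Call $c$ *bad* if some $\delta$-tight agent has $|x-c|_\infty\le2H$. This event depends only on $X\cap W$.

Simply deleting one agent of a tight pair would cost the exponentially large factor $\lambda$. The following proof instead reduces the number of tight agents over $2d+1$ scales. At each scale it deletes far fewer agents than it loosens.

**Lemma 6.** *For every constant $q>0$, if $C_1$ is large enough, then $\mu(c\text{ is bad}\mid X\setminus W)\le q$.*

*Proof.* All probabilities are conditional on $X\setminus W$. For $0\le i\le2d+1$ put
$$\delta_i=M^{-(3d+3)i},\qquad\nu_i=M^{(2d+1-i)/2},\qquad R_i=2(2d+2-i)H .$$
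Let $T_i$ count the $\delta_i$-tight agents with $|x-c|_\infty\le R_i$. The window holds $O(M^d)$ agents, so $T_0<\nu_0$. If $c$ is bad, then $T_{2d+1}\ge1=\nu_{2d+1}$. It therefore suffices to bound, for each $i\le2d$, the probability of
$$\mathcal B=\{T_i<\nu_i,\ T_{i+1}\ge\nu_{i+1}\}.$$
Write $\nu=\nu_{i+1}$ and put
$$\eta=\delta_iM^{-d-1},\qquad h=\lfloor\eta D/4\rfloor,\qquad\Delta=(2d(4d+5)+1)\eta H .$$
For large $M$, (2) gives $\eta D\ge4d$, $1\le\Delta\le\delta_iD$ and $h\ge M^{2d+2}\delta_{i+1}D/8$. We modify $X\in\mathcal B$ in three steps.

*Cutting.* For an integer $y\in(R_{i+1}+H,R_i]$, call an agent *inner* if $|x-c|_\infty\le y$, and *outer* otherwise. Let $Y$ consist of the inner agents with $|x-c|_\infty>y-\Delta$ and the $\delta_i$-tight inner agents with $|x-c|_\infty>y-2D$. The average of $|Y|$ over the $H$ values of $y$ is at most
$$O(M^d)\frac{\Delta+1}H+\nu_i\frac{2D+1}H\le\frac{4\nu_i}M .$$
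Hence one fixed $y$ gives $|Y|\le8\nu/\sqrt M$ on a subset $\mathcal B'\subseteq\mathcal B$ with $\mu(\mathcal B')\ge\mu(\mathcal B)/2$. For $X\in\mathcal B'$, delete $Y$.

*Dilating.* On each axis $j$, the range of $W$ contains at most one breakpoint. Call it $o_j$, and put $o_j=c_j$ if there is none. Whether a point of $W$ belongs to $V$ depends only on the signs of the numbers $x_j-o_j$.

To each coordinate $x_j$ of each remaining inner agent, add $\eta(x_j-o_j)$ rounded toward zero. This map is injective and preserves those signs. It multiplies distances by $1+\eta$, up to an additive error of at most $2d$.

*Pushing.* Every agent has fewer than $5^d$ tight partners. With $K=4\cdot5^d$, we can thus select $m=\lceil\nu/K\rceil$ disjoint $\delta_{i+1}$-tight pairs of $X$, each containing an agent counted by $T_{i+1}$. All selected agents are inner, and none was deleted.

For each selected pair, take an axis $j$ on which the dilated agents differ most. Either the higher agent lies above $o_j$ or the lower one lies below $o_j$. Push such an agent away from its partner along axis $j$, by any number of steps in $\{0,\dots,h-1\}$. The signs are again preserved, and each step increases the distance of the pair by at least $1/\sqrt d$.

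*Validity.* Each of the $h^m$ choices gives a set $X^*$. Every retained inner agent moves by at most $\Delta$, so it stays inner and stays in $V$. Two such agents end at least $(1+\eta)D-2d-2h\ge D$ apart. By the definition of $Y$, a retained inner agent and an outer agent began at least $(1+\delta_i)D$ apart, so they end at least $D$ apart. Thus $X^*$ is valid, agrees with $X$ outside $W$, and satisfies $\mu(X)=z^{|Y|}\mu(X^*)$.

*Counting.* We can recover $X$ and the pushes from $X^*$ by specifying $Y$, the $m$ ordered pairs, the push directions and the push lengths. Each pair with its direction has $O(M^{2d})$ possibilities. Before the push, its distance lay in a fixed interval of length at most $2\delta_{i+1}D+4d\le6\delta_{i+1}D$. This leaves $O(\delta_{i+1}D)$ possible push lengths. Summing the weights $z^{|Y|}$ over the possible sets $Y$ gives
$$h^m\mu(\mathcal B')\le(1+z|W|)^{8\nu/\sqrt M}\,\big(O(M^{2d}\delta_{i+1}D)\big)^m .$$
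Since $z|W|=O(\lambda M^d)$ and $\ln\lambda\le M^{1/4}$, the first factor on the right is at most $2^\nu$ for large $M$. The second is at most $(h/M)^m$. As $\nu\ge1$,
$$\mu(\mathcal B)\le2\,(2M^{-1/K})^\nu\le4M^{-1/K}.$$
Summing over $i$ proves the lemma. ∎

### 5.3 Chains

**Lemma 7.** *Let $g=\lceil\delta L/M^2\rceil$. A uniform valid $k$-set fails to be $g$-loose with probability at most $\frac N2\exp(-w/(4dM))$.*

*Proof.* Tile space by closed cubes of side $H$ centered at the points of $H\mathbb Z^d$, and call a tile bad if its center is bad. Put $\ell=\lceil L/(2dH)\rceil\ge w/(4dM)$. A *walk* is a sequence of $\ell$ distinct tiles in which consecutive tiles touch and the first tile meets $\Omega$. There are at most $Ne^{O(\ell)}$ walks.

Any set of tiles has a constant fraction whose centers have disjoint windows. By Lemma 6 and successive conditioning, $j$ such tiles are all bad with probability at most $q^j$. Take a union bound over walks and their subsets. For a small enough constant $q$, with $\mu$-probability at least $1-Ne^{-\ell}/4$, fewer than half of the tiles of every walk are bad.

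Assume this event. Take any sequence of agents whose ends are at least $L/2$ apart, and join consecutive agents by segments. The tiles meeting this curve contain a walk, so at least $\ell/2$ of them are not bad.

A segment meeting such a tile has length $y\ge(1+\delta)D$, because otherwise its endpoints would make the tile bad. Since $\delta D\ge d$, its slack is at least $(y-D)/(2d)\ge\delta y/(4d)$. It meets $O(y/D)$ tiles. The total slack is therefore at least a constant times $\delta D\ell$, which exceeds $\delta L/M^2$ for large $M$. So the configuration is $g$-loose. Passing from $\mu$ to uniform $k$-sets at most doubles the failure probability. ∎

## 6 On The Tractability Of Random LA-MAPF

**Theorem 8.** *For every $d\ge2$ there is a constant $C$ with the following property. Let $0<\varepsilon\le1/2$, and consider a random instance on an $L$-map with $N$ cells such that*
$$r\ge\varepsilon^{-C},\qquad w\ge\varepsilon^{-C},\qquad\varphi\le(1-\varepsilon)\varphi_d .$$
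*With probability at least $1-N\exp(-\varepsilon^Cw)$, Algorithm 1 returns, in polynomial time, a conflict-free plan in which every agent $i$ makes at most $\operatorname{dist}(s_i,s'_i)+\varepsilon^{-C}L$ moves.*

*Proof.* For large $C$, (2) holds. By Lemma 7, with the stated probability, both configurations are $g$-loose for some $g\le L/8$ with $t=L/g\le M^2/\delta$. This bound is a fixed power of $1/\varepsilon$. For large $C$, condition (1) thus holds for this $g$ and for every larger $g\le L/8$. Lemma 4 completes the proof. ∎

In particular, the failure probability is at most $1/|V|$ once $w\ge2\varepsilon^{-C}\ln|V|$. Wider cells can be subdivided down to this order of width, which gives logarithmic detours. The successful event depends only on the two sets of occupied vertices, so an adversary may choose how starts are matched to goals.

**Corollary 9.** *Fix $\varepsilon$ and $r\ge\varepsilon^{-C}$. On the empty grid or torus of side $n\to\infty$, let $k=\Theta(n^d)$ and $\varphi\le(1-\varepsilon)\varphi_d$. With probability tending to 1, a plan with $1+o(1)$ times the minimum number of moves is found in polynomial time.*

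*Proof.* Apply Theorem 8 with $L$ a large multiple of $\ln n$. The plan has $\sum_i\operatorname{dist}(s_i,s'_i)+O(k\log n)$ moves. Given the set of goal vertices, each agent's goal is uniform among $k$ vertices, of which $o(k)$ lie within distance $\sqrt n$ of its start. By Markov's inequality, the sum of distances is at least $k\sqrt n/2$ with probability tending to 1. This sum is a lower bound for every plan. ∎

## 7 On The Jamming Of Random LA-MAPF

In this section $d=2$, and constants may depend on $r$ and $\varepsilon$. A pair of positive integers $(a,b)$ is *locking* if
$$|(a,b)|\ge D,\qquad|(a-1,b)|<D,\qquad|(a,b-1)|<D .$$
Such a pair exists for every $D\ge4$. To find one, start from $a=b=\lceil D\rceil-1$ and decrease coordinates as long as the norm stays at least $D$. Write $\alpha=(a,b)$ and $\beta=(b,a)$.

A nonempty valid set $F$ is *locked* if every $x\in F$ satisfies both of the following:

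- $x+\alpha\in F$, or $x+\beta\in F$, or no edge leads right or up from $x$;
- $x-\alpha\in F$, or $x-\beta\in F$, or no edge leads left or down from $x$.

**Lemma 10.** *Given a start that contains a locked set, a random instance is solvable with probability at most $1/k$.*

*Proof.* The first agent of the locked set to move would conflict with another of its agents, so none of them ever moves. Fix one of them. The goal labels are uniformly permuted, so its goal equals its start with probability at most $1/k$. ∎

### 7.1 Narrow Corridors

**Theorem 11.** *Fix $0<\varepsilon\le1/2$ and $r\ge\varepsilon^{-C}$. There are $c>0$ and planar $L$-maps with $N\to\infty$ and $w\ge c\ln|V|$ on which a random instance of density $\varepsilon\varphi_2\le\varphi\le(1-\varepsilon)\varphi_2$ is unsolvable with probability tending to 1.*

*Proof.* Fix a locking pair. Let $L$ be the largest multiple of $a+b$ not exceeding $c'\ln n$, where $c'>0$ is a small constant. Let $\Omega$ be the union of the rooms
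$$[jL,(j+2)L]\times[-jL,(2-j)L],\qquad j=1,\dots,n .$$
This staircase has $N=3n+1$ cells and satisfies $0\le x_1+x_2\le4L$.

Let $F_j$ be the chain from the lower left to the upper right corner of room $j$ whose steps alternate between $\alpha$ and $\beta$. Its ends attain the two extreme values of $x_1+x_2$, so it is locked. The chains are pairwise disjoint. The set $U_j$ of vertices at distance less than $D$ from $F_j$ has size at most $u=O(L)$.

Let $\mathcal A$ be the family of valid $k$-sets that contain no $F_j$. Map each pair $(X,j)$ with $X\in\mathcal A$ to the valid set $(X\setminus U_j)\cup F_j$. The image contains exactly one of the chains, so it determines $j$. It has at most $2^u$ preimages, and its size differs from $k$ by at most $u$.

Moreover, $Z_i\le e^{O(|i-k|)}Z_k$. For $i<k$ this follows from Lemma 5. For $i>k$ it follows from $Z_{i+1}\le|V|Z_i/(i+1)$ and $|V|=O(k)$. Hence $n|\mathcal A|\le e^{O(L)}Z_k$. For small $c'$ this gives $|\mathcal A|/Z_k\le n^{-1/2}$, and Lemma 10 applies. ∎

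### 7.2 Dense Configurations Without Obstacles

Let $a>b\ge1$ be integers with
$$a^2-4ab+b^2=1,\qquad D^2=m:=a^2+b^2.\tag{3}$$
The map $(a,b)\mapsto(4a-b,a)$ generates infinitely many solutions, namely $(4,1),(15,4),(56,15),\dots$. Each of them is locking.

Identify the plane with $\mathbb C$. The lattice $\Lambda$ generated by $\alpha$ and $\beta$ is valid and has index $A=a^2-b^2$ in $\mathbb Z^2$. Call the cosets of $\Lambda$ and of $\mathrm i\Lambda$ *crystals*. Symmetries of the grid permute the crystals transitively. We work on the $n\times n$ torus, where $n$ is a large multiple of $A$.

Fix an even integer $\ell\ge20A$. A vertex is *incorrect* for $X$ if $X$ agrees with no crystal on the square of radius $\ell$ around it. The next lemma is the Peierls condition for this model. Such conditions are established for general diameters in [14]. For the diameters (3), the Delaunay proof of Thue's theorem [15] gives a short argument.

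**Lemma 12.** *Every valid set $X$ has $|X|\le n^2/A$ and has $O(n^2/A-|X|)$ incorrect vertices.*

*Proof.* Extend $X$ to a maximal valid set $X'$ of the continuous torus and take a Delaunay triangulation. It has $2|X'|$ triangles, each with sides at least $D$ and circumradius less than $D$. All angles therefore lie between $30^\circ$ and $120^\circ$, and every area is at least $\sqrt3m/4$.

By (3), $4A^2=3m^2+2m-1$. So the excess $e(T)=2\operatorname{area}(T)-A$ is greater than $-1/3$. If all vertices of $T$ lie in $X$, then $e(T)$ is an integer and hence nonnegative. Call such a triangle *minimal* if $e(T)=0$. We have
$$2(n^2-A|X|)=\sum_Te(T)+2A\,|X'\setminus X| .$$
An added point lies on at most 12 triangles, and $A\ge15$. The right side is thus at least the number of non-minimal triangles.

In a minimal triangle, let $u,v$ be the side vectors at the largest angle, in counterclockwise order. Then $|u|^2|v|^2\le4A^2/3<m(m+1)$, which forces $|u|^2=|v|^2=m$. Their inner product is $\pm2ab$.

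If the sign is negative, the triangle is obtuse and its third side has squared length $3m-1$. Its neighbor across that side is non-minimal, since two obtuse angles cannot face the same Delaunay edge.

If the sign is positive, call the triangle *perfect*. Then $\bar uv=2ab+\mathrm iA=\mathrm i\bar\alpha^2$. The Gaussian integers $\alpha$ and $\bar\alpha$ are coprime, because $\gcd(a,b)=1$ and $m$ is odd. Since $\bar u$ divides both $\bar\alpha^2$ and $m=\alpha\bar\alpha$, it divides $\bar\alpha$. Hence $(u,v)=\mathrm i^j(\alpha,\beta)$ for some $j$.

Thus all but $O(n^2/A-|X|)$ triangles are perfect, and every perfect triangle is a triangle of a crystal. The triangles of $\Lambda$ and $\mathrm i\Lambda$ have no side vector in common, so perfect triangles sharing a side belong to the same crystal. A vertex whose square meets only perfect triangles is therefore correct. Each triangle meets boundedly many such squares. ∎

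Let $P_z$ be the probability measure on all valid sets with weights $z^{|X|}$, and let $\Xi_n(z)$ be the sum of these weights. A *contour* is a connected component of incorrect vertices, with diagonal neighbors counted as adjacent. If all contours have diameter less than $n/3$, then $X$ agrees with a single *exterior crystal* outside the contours and the regions they enclose. A contour is *external* if no other contour encloses it.

We use the following standard conclusions of Pirogov–Sinai theory [16], in its form for the torus [17, 18]. See [14] for its application to hard disks on $\mathbb Z^2$. They hold whenever there are finitely many periodic ground states, all related by symmetries, and the Peierls condition is satisfied. For every $\tau$ there is $z_0$ such that, for $z>z_0$:

- **(P1)** $\ln\Xi_n(z)=n^2f(z)+O(1)$ locally uniformly in $z$. Here $f$ is twice continuously differentiable, and $f(z)-A^{-1}\ln z\to0$ as $z\to\infty$.
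- **(P2)** All contours have diameter less than $n/3$, except with probability exponentially small in $n$.
- **(P3)** The probability that all contours are this small and that given distinct sets $S_1,\dots,S_j$ are external contours is at most $\exp(-\tau\sum_i|S_i|)$.

The next proof adapts the envelope argument of Lipschitz percolation [19].

**Lemma 13.** *For every sufficiently large $z$, $P_z(X\text{ contains no locked set})=O(e^{-\sqrt n})$.*

*Proof.* Assume the event in (P2) and lift $X$ to the plane. By symmetry, let the exterior crystal be $\Lambda$. Give its site $i\alpha+j\beta$ the *time* $t=i+j$ and the *height* $h=i-j$. A two-way infinite path of occupied sites with steps $(1,\pm1)$ projects to a locked set.

Each vacant site lies in or is enclosed by an external contour $S$, and we assign it to $S$. Choose a site $(t_S,h_S)$, the *apex* of $S$, within distance $O(|S|)$ of $S$ and so high that all sites assigned to $S$ lie strictly below the boundary of the cone
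$$K(S)=\{(t,h):h\le h_S-|t-t_S|\}.$$
Let $\mathcal F$ be the smallest family of lifted external contours that contains every contour with an assigned site in
$$U=\{h\le1\}\cup\bigcup_{S\in\mathcal F}K(S).$$
If the heights in $U$ are bounded, the highest sites of $U$ at successive times form a path with steps $(1,\pm1)$. None of them is vacant, since a vacant site of $U$ lies strictly below the boundary of a cone contained in $U$. We obtain a locked set.

Otherwise there are sequences of distinct contours $S_1,S_2,\dots$ whose apex heights gain an arbitrarily large amount, and in which each $S_{i+1}$ has an assigned site in $K(S_i)$. Their apices satisfy
$$h_{S_{i+1}}-h_{S_i}+|t_{S_{i+1}}-t_{S_i}|\le O(|S_{i+1}|).\tag{4}$$
Start such a sequence at its lowest apex, and stop it as soon as its total size $\sigma=\sum_i|S_i|$ reaches $\sqrt n$. The last apex is at least as high as the first, so (4) bounds the total variation of both time and height by $O(\sigma)$.

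If every external contour has size at most $\sqrt n$, then $\sigma\le2\sqrt n$. The sequence then has diameter $O(\sqrt n)$ and projects to distinct contours of the torus. If some external contour is larger, use it alone as the sequence.

In both cases there are at most $n^2e^{O(\sigma)}$ possible sequences of total size $\sigma$, where the constant does not depend on $\tau$. By (P3), each has probability at most $e^{-\tau\sigma}$. Choose $\tau$ large and sum over $\sigma\ge\sqrt n$. ∎

**Theorem 14.** *Let $D$ satisfy (3), so that the $n\times n$ torus with $A\mid n$ holds at most $n^2/A$ agents, a bound attained by the crystals. There is $\varepsilon_0>0$ such that for every fixed $\varepsilon\in(0,\varepsilon_0)$, a random instance with $k=\lfloor(1-\varepsilon)n^2/A\rfloor$ agents is unsolvable with probability tending to 1 as $n\to\infty$ through multiples of $A$.*

*Proof.* Conditioned on $|X|=k$, the measure $P_z$ is uniform. By Lemmas 10 and 13, it suffices to find a large $z$ and a constant $c>0$ with $P_z(|X|=k)\ge c/n$.

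The function $f(z)-A^{-1}\ln z$ is convex in $\ln z$ and tends to zero. It is positive, because the subsets of a crystal give $\Xi_n(z)\ge(1+z)^{n^2/A}$. Hence $zf'(z)$ is less than $1/A$ and tends to $1/A$. For small $\varepsilon_0$ we can thus choose a sufficiently large $z$ with $zf'(z)=(1-\varepsilon)/A$. By (P1) and Taylor's formula,
$$\mathbb E_z\,e^{\pm(|X|-k)/n}=e^{\mp k/n}\,\Xi_n(ze^{\pm1/n})/\Xi_n(z)=O(1).$$
So $|X|=k+O(n)$ with probability at least $3/4$.

Fix $\Theta(n^2)$ disjoint squares of radius $\ell/2$. Call a square *switchable* if $X$ agrees there with a crystal, except possibly for the absence of the crystal's site nearest the center, with ties broken by a fixed rule. The crystal is then unique. Toggling that site preserves validity and does not change which squares are switchable.

Group configurations into classes under these toggles. Within a class with $F$ switchable squares, $|X|$ is a constant plus a binomial variable with parameters $F$ and $z/(1+z)$. By Chebyshev's inequality, $|X|$ is within $O(n)$ of its class mean with probability at least $3/4$.

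All vertices of a non-switchable square are incorrect. If $|X|=k+O(n)$ and $\varepsilon_0$ is small, Lemma 12 therefore gives $F=\Theta(n^2)$. So classes of total probability at least $1/2$ have $F=\Theta(n^2)$ and mean $k+O(n)$. In each of them, the de Moivre–Laplace theorem gives $|X|=k$ probability at least a constant times $1/n$. ∎

For a large radius satisfying (3), both Corollary 9 and Theorem 14 apply to the same tori. Random instances are solved almost optimally at every fixed positive density up to $(1-r^{-1/C})\varphi_2$, and they become unsolvable before the grid is full.

## 8 Discussion

Algorithm 1 never returns a wrong answer. It tests looseness and then either produces a plan or gives up. Falling back on exhaustive search makes it complete and, under the conditions of Theorem 8 with logarithmic width, polynomial with high probability. We do not claim polynomial expected time. The exponent $C$ is large, so the theorem gives no useful numerical bound for small radii.

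Lemma 4 is also a worst-case statement. Suppose that within the start and within the goal all centers are at least $(1+\theta)D$ apart, where $d/D\le\theta\le1$. Then $s(x,y)\ge\theta|x-y|/(4d)$, so both configurations are $\lceil\theta L/(8d)\rceil$-loose. Every such instance is solved once $w$ exceeds a constant times $\theta^{-d-2}$, with no clearance from the walls.

Our plans remain valid when simultaneous moves are allowed. The two jamming theorems are proved for the model of [4], in which one agent moves at a time.

## 9 Conclusions And Future Work

On sufficiently fine grids with logarithmically wide corridors, random LA-MAPF is solvable in polynomial time with high probability at every fixed density below the sphere-packing limit. Agents need only logarithmic detours. Narrower corridors can make almost every instance unsolvable, and for the radii (3) so can a high density on an obstacle-free torus.

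Several questions remain open. We have not shown that a single critical density separates the solvable and jammed phases, nor determined which other radii have a jammed phase. The behavior of the densest instances on a square grid with walls is also unknown. Finally, it would be valuable to decide random instances efficiently on maps of constant width, where both answers occur.
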